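# A SHORT CONVERGENCE PROOF FOR MODIFIED APPROXIMATE PROXIMAL POINT ALGORITHMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Wu and Yao proved a weak and a strong convergence theorem for proximal point algorithms with square-summable relative error tolerances, applied to a maximal monotone operator that has a zero. This note derives both theorems, under their original hypotheses, from one weighted inequality. The proof of strong convergence needs no preliminary bound on the iterates and no auxiliary lemma on real sequences.

*Mathematics Subject Classification*: 47J25, 47H05.

*Key words and phrases*: Proximal point algorithm, Halpern iteration, Relative errors.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T:H\to 2^H$ is a maximal monotone operator whose zero set $S=T^{-1}(0)$ is nonempty. The task of finding a point of $S$ includes convex minimization, where $T$ is a subdifferential. The inexact proximal point algorithm approaches it by computing, from the current iterate $x_n$, the point

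$$y_n=(I+c_nT)^{-1}(x_n+e_{n+1}),\qquad c_n>0, \tag{1}$$

where $e_{n+1}$ is an error, and then setting $x_{n+1}=y_n$.

For $\inf_n c_n>0$, Rockafellar [9] proved weak convergence when the errors are summable in norm. Han and He [3] showed that in finite dimensions summability can be replaced by the relative criterion

$$\|e_{n+1}\|\le\eta_n\|y_n-x_n\|,\qquad \eta_n\ge0,\qquad \sum_{n=0}^\infty\eta_n^2<\infty. \tag{2}$$

Kamimura and Takahashi [4] and Xu [15] studied modifications, with summable errors, in which the proximal point is averaged with $x_n$ or, following Halpern [2], with $x_0$. Ceng, Wu and Yao combined these modifications with criterion (2) and obtained the two theorems below. In both, (1) and (2) are assumed and $\alpha_n\in[0,1]$. Their notation for $y_n$ is $\tilde x_{n+1}$.

**Theorem 1.1.** [1, Theorem 3.1]. *Let $x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n$, where $\sup_n\alpha_n<1$ and $\inf_nc_n>0$. Then the estimate stated in Theorem 3.1(a) below holds, $\|y_n-x_n\|\to0$, and $\{x_n\}$ has a weak limit in $S$.*

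**Theorem 1.2.** [1, Theorem 3.2]. *Let $x_{n+1}=\alpha_nx_0+(1-\alpha_n)y_n$, where $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $c_n\to\infty$. Then $\{x_n\}$ converges in norm to the point of $S$ nearest to $x_0$.*

The proof of Theorem 1.2 in [1] has three stages. An induction bounds the iterates. The variational characterization of the projection then controls the upper limit of an inner product. Finally, Xu's lemma on perturbed recursive inequalities [15, Lemma 2.5] gives convergence.

Later work weakened $c_n\to\infty$ to $\inf_nc_n>0$; see Wang and Cui [14] and, for relative errors, Tian and Wang [13], whose result I quote from memory. For exact iterations in Hadamard spaces there are proofs by Sipoş [12, Theorem 3.4] and by Khatibzadeh and Mohebbi [5, Theorem 2.3]. Both begin by bounding the iterates. The former then uses the lemmas of Xu and Maingé [6]. The latter, which is the closest argument to the present one that I know, uses a subsequence lemma of Saejung and Yotkaew [11].

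This note proves Theorems 1.1 and 1.2 without these tools. A weight absorbs the errors and leaves one inequality valid for both algorithms. For strong convergence, the idea is to retain two negative terms of this inequality. If the desired recursion failed infinitely often, one term would bound $y_n$ at the offending indices, and the other would force the residual to zero there. A weak cluster point would then be a zero of $T$ closer to $x_0$ than the nearest one. The same argument allows $c_n\to\infty$ in Theorem 1.2 to be weakened to $\alpha_n/c_n^2\to0$.

## 2. Algorithms and Preliminaries

The only facts about weak convergence used below are standard. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and the norm is weakly lower semicontinuous. Identifying $T$ with its graph, we have by maximal monotonicity

$$z\in S\iff\langle b,a-z\rangle\ge0\quad\text{for all }(a,b)\in T. \tag{3}$$

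Thus $S$ is closed and convex, and $x_0$ has a unique nearest point $P_S(x_0)$ in $S$.

Both algorithms start at an arbitrary $x_0\in H$, compute $y_n$ by (1) subject to (2), and set

$$x_{n+1}=\alpha_nu_n+(1-\alpha_n)y_n,\qquad\alpha_n\in[0,1]. \tag{4}$$

**Algorithm 2.1.** (Relaxed version). Take $u_n=x_n$ in (4).

**Algorithm 2.2.** (Anchored version). Take $u_n=x_0$ in (4).

Write $d_n=\|y_n-x_n\|$. By (1) and (2),

$$v_n:=\frac{x_n-y_n+e_{n+1}}{c_n}\in T(y_n),\qquad\|v_n\|\le(1+\eta_n)\frac{d_n}{c_n}. \tag{5}$$

Fix $N$ such that $2\eta_n^2<1$ for all $n\ge N$, and define

$$w_n=\prod_{k=n}^\infty(1-2\eta_k^2)^{-1},\qquad n\ge N.$$

Since $\sum_k\eta_k^2<\infty$, these weights are finite and decrease to $1$. They satisfy $w_{n+1}=(1-2\eta_n^2)w_n$.

**Lemma 2.1.** *Let $p\in S$ and put $s_n=w_n\|x_n-p\|^2$. For either algorithm and all $n\ge N$,*

$$s_{n+1}\le(1-\alpha_n)s_n+w_{n+1}r_n, \tag{6}$$

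*where*

$$r_n=\alpha_n\|u_n-p\|^2-(1-\alpha_n)\Big(\alpha_n\|y_n-u_n\|^2+\tfrac12d_n^2\Big).$$

*Proof.* Monotonicity gives $\langle v_n,y_n-p\rangle\ge0$. By (2), it follows that $\langle x_n-y_n,y_n-p\rangle\ge-\eta_nd_n\|y_n-p\|$. Using $2ab\le\frac12a^2+2b^2$, we obtain

$$\begin{aligned}\|x_n-p\|^2&\ge\|y_n-p\|^2+d_n^2-2\eta_nd_n\|y_n-p\|\\&\ge(1-2\eta_n^2)\|y_n-p\|^2+\tfrac12d_n^2.\end{aligned} \tag{7}$$

Multiplying by $w_n$ and using $w_n\ge w_{n+1}$ gives

$$w_{n+1}\Big(\|y_n-p\|^2+\tfrac12d_n^2\Big)\le s_n.$$

On the other hand, (4) and expansion of the squares give the identity

$$\begin{aligned}\|x_{n+1}-p\|^2&=(1-\alpha_n)\|y_n-p\|^2+\alpha_n\|u_n-p\|^2-\alpha_n(1-\alpha_n)\|y_n-u_n\|^2\\&=(1-\alpha_n)\Big(\|y_n-p\|^2+\tfrac12d_n^2\Big)+r_n.\end{aligned}$$

Multiplying it by $w_{n+1}$ yields (6). ■

The second lemma is the usual demiclosedness property of $T$.

**Lemma 2.2.** *If, along some subsequence, $d_n/c_n\to0$ and $y_n\to z$ weakly, then $z\in S$.*

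*Proof.* By (5), $v_n\to0$ in norm along this subsequence. For $(a,b)\in T$, passing to the limit in $\langle b-v_n,a-y_n\rangle\ge0$ gives $\langle b,a-z\rangle\ge0$. Now apply (3). ■

## 3. Main Results

The first result is Theorem 1.1 with all three of its conclusions and the original constants.

**Theorem 3.1.** *Suppose that $S\ne\emptyset$, that $\{x_n\}$ is produced by Algorithm 2.1 under criterion (2), and that*

(i) *$0\le\alpha_n\le1-\delta$ for all $n$, where $\delta\in(0,1)$;*

(ii) *$c_n\ge c>0$ for all $n$.*

*Then:*

(a) *for all $n\ge N$ and all $p\in S$,*

$$\|x_{n+1}-p\|^2\le\Big(1+\frac{2\eta_n^2}{1-2\eta_n^2}\Big)\|x_n-p\|^2-\frac\delta2\|y_n-x_n\|^2;$$

(b) *$\|y_n-x_n\|\to0$;*

(c) *$\{x_n\}$ has a weak limit, and this limit lies in $S$.*

*Proof.* Step 1. Let $p\in S$. Here $r_n\le\alpha_n\|x_n-p\|^2-\frac\delta2d_n^2$. Since $w_{n+1}\le w_n$, inequality (6) gives

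$$s_{n+1}\le s_n-\tfrac\delta2w_{n+1}d_n^2,\qquad n\ge N.$$

Division by $w_{n+1}$ gives (a). The nonnegative sequence $\{s_n\}$ is nonincreasing, so it converges. Hence $d_n^2\le\frac2\delta(s_n-s_{n+1})\to0$, which is (b).

Step 2. Since $w_n\to1$, the sequence $\|x_n-p\|$ converges for every $p\in S$. In particular $\{x_n\}$ is bounded. Its weak cluster points lie in $S$ by (b), (ii) and Lemma 2.2. If $z$ and $z'$ are two of them, then

$$2\langle x_n,z-z'\rangle=\|x_n-z'\|^2-\|x_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Therefore $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. This proves (c). ■

For finite-dimensional $H$ and $\alpha_n\equiv0$, this is the theorem of Han and He [3].

The next result contains Theorem 1.2. Indeed, given (i), its hypothesis (ii) holds whenever $\inf_nc_n>0$, and in particular when $c_n\to\infty$.

**Theorem 3.2.** *Suppose that $S\neq\emptyset$, that $\{x_n\}$ is produced by Algorithm 2.2 under criterion (2), and that*

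(i) *$\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$;*

(ii) *$\alpha_n/c_n^2\to0$.*

*Then $\|x_n-P_S(x_0)\|\to0$.*

*Proof.* Take $p=P_S(x_0)$ in Lemma 2.1, put $D=\|x_0-p\|$, and fix $\varepsilon>0$.

Step 1. We show that $r_n\le\varepsilon\alpha_n$ for all large $n$. Suppose instead that $r_n>\varepsilon\alpha_n$ for infinitely many $n$. At each such index $\alpha_n>0$, because $\alpha_n=0$ implies $r_n\le0$. Dividing by $\alpha_n$ gives

$$(1-\alpha_n)\Big(\|y_n-x_0\|^2+\frac{d_n^2}{2\alpha_n}\Big)<D^2-\varepsilon. \tag{8}$$

Since $\alpha_n\to0$, along these indices $y_n$ is bounded and $d_n^2=O(\alpha_n)$, so $d_n/c_n\to0$ by (ii). A subsequence of these $y_n$ converges weakly to some $z$, and $z\in S$ by Lemma 2.2. But (8) and weak lower semicontinuity give $\|z-x_0\|^2\le D^2-\varepsilon$, contradicting the choice of $p$.

Step 2. Choose $m\ge N$ such that $r_n\le\varepsilon\alpha_n$ and $w_{n+1}\le2$ for all $n\ge m$. By (6),

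$$s_{n+1}-2\varepsilon\le(1-\alpha_n)(s_n-2\varepsilon),\qquad n\ge m.$$

Iterating and using $w_n\ge1$, we get, for $n>m$,

$$\|x_n-p\|^2\le s_n\le2\varepsilon+s_m\prod_{k=m}^{n-1}(1-\alpha_k).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. As $\varepsilon$ was arbitrary, $x_n\to p$. ■

**Remark 3.1.** The main simplification is in the strong convergence theorem. Step 1 of its proof uses only (5) and the assumptions on the parameters, and it never compares different iterations. This is why neither boundedness of $\{x_n\}$ nor the limit $\|x_{n+1}-y_n\|\to0$ has to be proved first, and why there is no case distinction on the monotonicity of $\|x_n-p\|$. The projection enters only through its definition as a nearest point.

For Theorem 3.1 the saving is smaller. Monotonicity of $\{s_n\}$ replaces both the separate boundedness argument and the Tan–Xu lemma used in [1].

**Remark 3.2.** The individual ingredients have earlier sources.

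- Estimate (7) is the one used in [1], where it is traced to [3].
- Absorbing factors into a convergent product is a standard device; see Robbins and Siegmund [8].
- Step 2 of Theorem 3.1 is the classical Opial argument [7, 9].
- Step 2 of Theorem 3.2 is the familiar computation behind the unperturbed case of Xu's lemma [15].
- The term $\alpha_n(1-\alpha_n)\|y_n-x_0\|^2$ is retained in work on Halpern's method in CAT(0) spaces; see [10] and [5, (2.4)].
- I recall the division of a squared residual by $\alpha_n$ from other work on Halpern-type methods, where it follows a proof of boundedness. I claim no priority for it.

The contribution of this note is to use the two negative terms together in (8). Combined with the weights, this removes the boundedness stage and the auxiliary sequence lemmas.
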